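\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\LARGE \bf
Optimal Positive Regulation of an Axial Dispersion Tubular Reactor over Monotone Homogeneous Feedback Laws with Bounded Memory
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An isothermal axial dispersion tubular reactor with first-order kinetics is regulated through its nonnegative inlet concentration. The reactant must decay exponentially, but not faster than a prescribed rate below the open-loop one. Piengeon and Winkin found the best law proportional to the inlet value of the state. We solve the problem in closed form over all Lipschitz, monotone and positively homogeneous state feedback laws with a given finite memory. Such laws may be nonlocal, nonlinear and time-varying. Two criteria are minimized separately: the feedback gain, and the $\mathrm L^1$ gain from the feed to the outlet, which is the static gain when the law is linear and time-invariant. The second is minimized by a proportional feedback of the outlet measurement, delayed by the full memory. Even without memory, this divides the earlier optimal static gain by a factor that is asymptotically proportional to the Peclet number. We also determine all gains for which the Luenberger observer-based loop is positive, which proves the conjecture of the same authors.
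\end{abstract}

\section{INTRODUCTION}
A controller for a chemical reactor must keep both the concentration profile and the injected concentration nonnegative. For tubular reactors with axial dispersion, the uncontrolled reactant dynamics is a positive and exponentially stable reaction-convection-diffusion system \cite{WDL,LAWD}. A nonnegative injection can only slow its decay. This is useful when the reactant has to remain available, but it increases the amount that leaves the reactor unconverted. It is then natural to ask for the least costly way of obtaining a given decay rate.

Feedback proportional to the inlet value of the state was analyzed in \cite{YZPB} for a nonlinear reactor. For linear kinetics, Piengeon and Winkin \cite[Theorem 1]{PW} found the smallest gain in this one-parameter family that gives a positive and stable closed loop with decay rate at most $\alpha$. Within the family, their solution also minimizes the static gain. Since only the outlet concentration is measured, they added an observer, and conjectured from a discretization which gains make the resulting loop positive. To our knowledge, the optimization problem has not been treated for any larger class of laws.

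Here it is solved over all Lipschitz, monotone and positively homogeneous laws that use the state profile over the last $h\geq0$ time units (Theorem~\ref{th:main}). The static gain is replaced by the worst-case ratio of outflow to feed, called the loss, which agrees with it for linear time-invariant (LTI) laws. For $h=0$ and $\alpha$ below the open-loop decay rate, the comparison with \cite{PW} is as follows.
\begin{itemize}
\item The law of \cite{PW} has the smallest feedback gain if, and only if, $\alpha$ does not exceed the Damk\"ohler number.
\item The smallest loss is always attained by a static feedback of the measured output, so no observer is needed. Among LTI laws of the class with decay rate $\alpha$, the law of \cite{PW} has the \emph{largest} loss. The ratio of the two losses is unbounded as the Peclet number grows.
\item Among feasible time-invariant laws, the same output feedback minimizes the step response at every position and every time.
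\end{itemize}
We also find the exact trade-off between gain and loss for LTI laws (Proposition~\ref{pr:lti}). The conjecture of \cite{PW} follows from a characterization of positivity for general feedback and observer gains (Theorem~\ref{th:obs}).

Several ingredients come from earlier work. The formula for the smallest gain is of the same type as those for stability radii of positive systems \cite{Fischer,NT}, and comparison with exponential trajectories is a usual tool for homogeneous positive delay systems \cite{FCJ}. The equality of static and $\mathrm L^1$ gains for positive LTI systems is well known \cite{Briat,Rantzer}. The product expansions below are those of diffusion hitting times \cite{Kent}. Positivity of the observer-based loop is decided by the Beurling--Deny criterion \cite{Ouhabaz}, applied as for nonlocal Robin conditions in \cite[Proposition 2.5]{GM}. The main new step is the lower bound on the loss of time-varying laws, which have no characteristic equation. That an input-output bound forces exponential decay is the classical Bohl--Perron principle \cite{DK}. We obtain the sharp rate from a convolution inequality for the impulse response that holds simultaneously at all positions.

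Section~\ref{s:model} states the problems and Section~\ref{s:opt} solves them. Observers are treated in Section~\ref{s:obs}. Section~\ref{s:num} gives numerical values, and Section~\ref{s:end} lists questions that remain open.

We write $\delta_a$ for the Dirac mass at $a$, $|\theta|$ for the mass of a positive measure $\theta$, and $\|\cdot\|_p$ for the $\mathrm L^p$ norm. The symbol $*$ denotes convolution in time, inputs and kernels being extended by zero to negative times.

\section{MODEL AND PROBLEM FORMULATION}\label{s:model}
Let $Pe>0$ and $r>0$ be the Peclet and Damk\"ohler numbers. As in \cite{PW}, the reactant concentration satisfies, for $\zeta\in[0,1]$ and $\tau\geq0$,
\begin{equation}\label{eq:pde}
\frac{\partial c}{\partial\tau}=\frac1{Pe}\frac{\partial^2c}{\partial\zeta^2}-\frac{\partial c}{\partial\zeta}-rc,
\end{equation}
\begin{equation}\label{eq:bc}
c(0,\tau)-\frac1{Pe}\frac{\partial c}{\partial\zeta}(0,\tau)=c_{in}(\tau),\quad \frac{\partial c}{\partial\zeta}(1,\tau)=0.
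\end{equation}
The control is $c_{in}$ and the measurement is $y(\tau)=c(1,\tau)$.

We recall some standard facts; see \cite{WDL,LAWD} and, for the Sturm--Liouville theory, \cite{CH}. For $c_{in}=0$, the generator $A_0$ of the dynamics is self-adjoint for the weight $e^{-Pe\zeta}$, and its semigroup $T(\tau)$ is positive. Its eigenvalues $-\lambda_1>-\lambda_2>\cdots$ satisfy $\lambda_1>r+Pe/4$ and $\lambda_n\sim\pi^2n^2/Pe$. Its normalized eigenfunctions $p_n$ are uniformly bounded, and $p_1>0$ on $[0,1]$. Expansion in this basis gives
\begin{equation}\label{eq:mild}
c(\cdot,\tau)=T(\tau)c(\cdot,0)+(g*c_{in})(\cdot,\tau),
\end{equation}
where $g(\zeta,\tau)=\sum_ne^{-\lambda_n\tau}p_n(\zeta)p_n(0)$ is a boundary value of the kernel of $T(\tau)$. Hence, for some $M_0\geq1$,
\begin{equation}\label{eq:bounds}
\begin{aligned}
0\leq g(\zeta,\tau)&\leq M_0(1+\tau^{-1/2})e^{-\lambda_1\tau},\\
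\|T(\tau)f\|_\infty&\leq M_0e^{-\lambda_1\tau}\|f\|_\infty.
\end{aligned}
\end{equation}
The second bound follows by comparing $|f|$ with a multiple of $p_1$. The solution \eqref{eq:mild} is continuous when $c(\cdot,0)$ is continuous and $c_{in}$ is locally bounded.

Fix a memory length $h\geq0$. Let $X_+$ be the cone of nonnegative continuous functions on $Q=[0,1]\times[0,h]$, with the supremum norm. The history at time $\tau$ is $c^\tau(\zeta,\sigma):=c(\zeta,\tau-\sigma)$, $(\zeta,\sigma)\in Q$. We consider controls
\begin{equation}\label{eq:law}
c_{in}(\tau)=F(\tau,c^\tau)+v(\tau),
\end{equation}
where the external feed $v\geq0$ is Borel and locally bounded. The class $\mathcal F_h$ consists of the maps $F:[0,\infty)\times X_+\to[0,\infty)$ that are Borel in $\tau$ and are
\begin{itemize}
\item Lipschitz in $x$, with some constant $\Lambda>0$ independent of $\tau$;
\item monotone: $F(\tau,x)\leq F(\tau,x')$ whenever $x\leq x'$;
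\item homogeneous: $F(\tau,ax)=aF(\tau,x)$ for $a\geq0$.
\end{itemize}
Lemma~\ref{lem:loop} shows that the closed loop is well posed and keeps $c$ and $c_{in}$ nonnegative.

Three numbers are attached to $F\in\mathcal F_h$. Its \emph{gain} is
\[
\|F\|:=\sup\{F(\tau,x):\tau\geq0,\ \|x\|_\infty\leq1\}.
\]
Its \emph{growth bound} $\omega(F)$ is the infimum of the $s\in\mathbb R$ for which there is $M$ such that, when $v=0$,
\[
\|c^\tau\|_\infty\leq Me^{s(\tau-\tau_0)}\|c^{\tau_0}\|_\infty
\]
for all $\tau\geq\tau_0\geq0$ and all initial histories $c^{\tau_0}\in X_+$. Its \emph{loss} is
\[
J(F):=\sup_v\ \|y\|_1/\|v\|_1,
\]
where the initial history is zero and $v$ ranges over the nonzero bounded feeds with compact support. Thus $J(F)$ is the worst-case amount of unconverted reactant per unit of feed.

Given $\alpha>0$, a law $F\in\mathcal F_h$ is called \emph{feasible} if
\begin{equation}\label{eq:feas}
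-\alpha\leq\omega(F)<0.
\end{equation}
The two problems are to minimize $\|F\|$, and to minimize $J(F)$, over the feasible laws. If $\alpha\geq\lambda_1$, the zero law is feasible and solves both. We therefore assume $0<\alpha<\lambda_1$.

\begin{remark}\label{rem:class}
(i) The problem $\mathbf P_\alpha$ of \cite{PW} is the first problem restricted to $F(x)=\kappa x(0,0)$, $\kappa\geq0$.

(ii) For linear laws, monotonicity is just the constraint $c_{in}\geq0$. If a linear functional $K$ on $\mathrm H^1(0,1)$ is nonnegative on nonnegative profiles, then $|K(f)|\leq K(1)\|f\|_\infty$. So $K$ is a finite positive measure and belongs to $\mathcal F_0$. Similarly, the LTI laws in $\mathcal F_h$ are the maps $F(x)=\int_Qx\,\mathrm dm$, where $m$ is a finite positive measure.

(iii) The class also contains moving sensors, bounded periodic or switched gains, sample-and-hold laws with period at most $h$, and finite maxima and minima of such laws.
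\end{remark}

\section{OPTIMAL FEEDBACK}\label{s:opt}
For $s\in\mathbb C$, let $\phi_s$ be the solution of
\begin{equation}\label{eq:ode}
(e^{-Pe\zeta}\phi_s')'=Pe(s+r)e^{-Pe\zeta}\phi_s
\end{equation}
with $\phi_s(1)=1$ and $\phi_s'(1)=0$, and put $\Delta(s):=\phi_s(0)-\phi_s'(0)/Pe$. With $\mu^2=Pe^2/4+Pe(s+r)$,
\begin{equation}\label{eq:explicit}
\begin{aligned}
\phi_s(1-\xi)&=e^{-\frac{Pe}2\xi}\Big[\cosh\mu\xi+\frac{Pe}{2\mu}\sinh\mu\xi\Big],\\
\Delta(s)&=e^{-\frac{Pe}2}\Big[\cosh\mu+\Big(\frac{Pe}{4\mu}+\frac\mu{Pe}\Big)\sinh\mu\Big].
\end{aligned}
\end{equation}
These expressions are even in $\mu$ and extend analytically to $\mu=0$. For $s>-\lambda_1$ and $0\leq\beta<\lambda_1$, set
\[
G_s:=\phi_s/\Delta(s),\qquad E_s(\zeta,\sigma):=e^{-s\sigma}G_s(\zeta),
\]
\[
\kappa_\beta:=\Delta(-\beta)/\phi_{-\beta}(0),\qquad \rho_\beta:=e^{-\beta h}\Delta(-\beta).
\]
The first lemma shows that these quantities are well defined. Its last part is the inequality that handles time-varying laws.

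\begin{lemma}\label{lem:kernel}
Let $s>-\lambda_1$ and $0<\beta<\lambda_1$.
\begin{itemize}
\item[(i)] The function $\Delta$ is positive and strictly increasing on $(-\lambda_1,\infty)$, $\phi_s>0$ on $[0,1]$, and $\int_0^\infty e^{-s\tau}g(\zeta,\tau)\,\mathrm d\tau=G_s(\zeta)$.
\item[(ii)] On $[0,1)$, $\phi_s'$ has the sign of $-(s+r)$. The ratio $\phi_0/\phi_{-\beta}$ is strictly decreasing on $[0,1]$.
\item[(iii)] For each $\zeta$, there is a probability measure $\pi_\zeta$ on $[0,\infty)$ such that $\phi_0(\zeta)g(1,\cdot)=\pi_\zeta*g(\zeta,\cdot)$ a.e.
\item[(iv)] There is a positive measure $\theta$ on $[0,\infty)$, independent of $\zeta$, with $|\theta|=\Delta(0)/\rho_\beta-1$, such that for every $\zeta$ and almost every $\tau>0$,
\begin{equation}\label{eq:key}
e^{\beta(\tau+h)}g(\zeta,\tau)\leq g(\zeta,\tau)+(\theta*g)(\zeta,\tau).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
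Let $f$ be either $\Delta$ or one of the functions $s\mapsto\phi_s(\zeta)$. By \eqref{eq:explicit}, $f$ is entire of order at most $1/2$. Moreover $f(-r)=1$, because $\phi_{-r}\equiv1$.

All zeros of $f$ lie in $(-\infty,-\lambda_1]$. Indeed, the zeros of $\Delta$ are the eigenvalues of $A_0$. If $\phi_s(\zeta)=0$ for some $s\in\mathbb C$, then $\zeta<1$. Let $\psi$ equal $\phi_s$ on $[\zeta,1]$ and $0$ on $[0,\zeta]$. Then $\psi\in\mathrm H^1(0,1)$, $\psi(0)=0$, and \eqref{eq:ode} gives
\[
-s\int_0^1e^{-Pe\xi}|\psi|^2\mathrm d\xi=\int_0^1e^{-Pe\xi}\Big(\frac{|\psi'|^2}{Pe}+r|\psi|^2\Big)\mathrm d\xi .
\]
So $-s$ is a Rayleigh quotient of $-A_0$, whence $-s\geq\lambda_1$. Hadamard's factorization theorem now yields
\begin{equation}\label{eq:prod}
f(s)=f(0)\prod_n\Big(1+\frac s{\nu_n}\Big),
\end{equation}
with $f(0)>0$, $\nu_n\geq\lambda_1$ and $\sum_n1/\nu_n<\infty$. The product is empty for $\phi_s(1)$.

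(i) Positivity and monotonicity follow from \eqref{eq:prod}. The function $e^{s\tau}G_s$ solves \eqref{eq:pde}--\eqref{eq:bc} with input $e^{s\tau}$. Insert it in \eqref{eq:mild}, divide by $e^{s\tau}$ and let $\tau\to\infty$ to obtain the Laplace transform.

(ii) Integrating \eqref{eq:ode} gives
\begin{equation}\label{eq:deriv}
\phi_s'(\zeta)=-Pe(s+r)\int_\zeta^1e^{Pe(\zeta-\xi)}\phi_s(\xi)\,\mathrm d\xi,
\end{equation}
which proves the first claim. The function $W=e^{-Pe\zeta}(\phi_0'\phi_{-\beta}-\phi_0\phi_{-\beta}')$ satisfies $W(1)=0$ and $W'=Pe\,\beta e^{-Pe\zeta}\phi_0\phi_{-\beta}>0$. Hence $W<0$ on $[0,1)$, which proves the second.

(iii) Take $f(s)=\phi_s(\zeta)$, and let $\pi_\zeta$ be the law of a sum of independent exponential variables with rates $\nu_n$. This sum has finite mean, and its Laplace transform is $\phi_0(\zeta)/\phi_s(\zeta)$ by \eqref{eq:prod}. Both sides of the claimed identity thus have transform $\phi_0(\zeta)/\Delta(s)$.

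(iv) For $s\geq0$, \eqref{eq:prod} gives
\[
\frac{f(s)}{f(s-\beta)}=\prod_n\Big(1+\frac\beta{s+\nu_n-\beta}\Big).
\]
The $n$th factor is the transform of $\delta_0+\beta e^{-(\nu_n-\beta)\tau}\mathrm d\tau$. The partial convolution products form an increasing sequence of measures with masses at most $f(0)/f(-\beta)$. They therefore converge in total variation to a measure $\chi_f\geq\delta_0$ with transform $f(s)/f(s-\beta)$. Write $\chi_\Delta$ and $\chi_\zeta$ for the measures associated with $\Delta$ and with $s\mapsto\phi_s(\zeta)$. We have
\[
\frac{\Delta(s)}{\Delta(s-\beta)}\,G_s(\zeta)=\frac{\phi_s(\zeta)}{\phi_{s-\beta}(\zeta)}\,G_{s-\beta}(\zeta),
\]
since both sides equal $\phi_s(\zeta)/\Delta(s-\beta)$. By uniqueness of Laplace transforms, almost everywhere,
\[
\chi_\Delta*g(\zeta,\cdot)=\chi_\zeta*\big(e^{\beta\,\cdot}g(\zeta,\cdot)\big)\geq e^{\beta\,\cdot}g(\zeta,\cdot).
\]
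The measure $\theta:=e^{\beta h}\chi_\Delta-\delta_0$ has the required properties.
\end{proof}

By (i) and Tonelli's theorem, a nonnegative input applied to an initially empty reactor gives
\begin{equation}\label{eq:mass}
\|y\|_1=\|c_{in}\|_1/\Delta(0).
\end{equation}

We turn to the closed loop. It suffices to describe it for the initial time $0$, since the shifted laws $F(\cdot+\tau_0,\cdot)$ also belong to $\mathcal F_h$. Given a history $x\in X_+$, put $z(\zeta,-\sigma)=x(\zeta,\sigma)$ on $Q$ and $z(\cdot,\tau)=T(\tau)x(\cdot,0)$ for $\tau\geq0$. Then \eqref{eq:law} says that $c_{in}$ is a fixed point of
\[
(\Phi u)(\tau):=F\big(\tau,(z+g*u)^\tau\big)+v(\tau).
\]

\begin{lemma}\label{lem:loop}
Let $F\in\mathcal F_h$.
\begin{itemize}
\item[(i)] The map $\Phi$ has a unique nonnegative locally bounded Borel fixed point $c_{in}$. If $u\geq0$ is bounded and Borel on $[0,b]$ and $u\leq\Phi u$ there, then $u\leq c_{in}$ on $[0,b]$. The same holds with both inequalities reversed.
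\item[(ii)] Let $s>-\lambda_1$. If $\sup_\tau F(\tau,E_s)\leq1$, then $\omega(F)\leq s$. If $\inf_\tau F(\tau,E_s)\geq1$, then $\omega(F)\geq s$. In both cases, a strict hypothesis gives a strict conclusion.
\item[(iii)] If $F\neq0$ is time-invariant, then $\omega(F)$ is the unique $s>-\lambda_1$ with $F(E_s)=1$.
\item[(iv)] If $F(x)=\int_Qx\,\mathrm dm$ and $\omega(F)<0$, then $J(F)$ is the static gain from $v$ to $y$, and
\begin{equation}\label{eq:Jlin}
J(F)=\Big(\Delta(0)-\int_Q\phi_0(\zeta)\,\mathrm dm\Big)^{-1}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) Equip the nonnegative bounded Borel functions on $[0,b]$ with the norm $\sup e^{-a\tau}|u(\tau)|$, $a>0$. The Lipschitz constant of $\Phi$ is at most $\Lambda\int_0^\infty e^{-a\tau}\|g(\cdot,\tau)\|_\infty\mathrm d\tau$. By \eqref{eq:bounds}, it is less than $1$ for large $a$. Since $\Phi$ is monotone, the iterates of a subsolution increase to the fixed point, and those of a supersolution decrease to it.

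(ii) The history $E_s$ and the input $e^{s\tau}$ produce $c^\tau=e^{s\tau}E_s$. For $v=0$, this input is a supersolution under the first hypothesis and a subsolution under the second. The closed-loop trajectory issued from $E_s$ is therefore below, respectively above, $e^{s\tau}E_s$. By (i), trajectories depend monotonically and homogeneously on the history, and $x\leq\|x\|_\infty E_s/\min E_s$ for all $x\in X_+$. The same applies to the shifted laws, so both bounds follow. Finally, $F$ is uniformly Lipschitz and $s\mapsto E_s$ is continuous, so a strict hypothesis persists for nearby $s$.

(iii) We have $\|F\|\min E_s\leq F(E_s)\leq\|F\|\max E_s$. As $s\to\infty$, $\max E_s\to0$ by Lemma~\ref{lem:kernel}(i) and \eqref{eq:bounds}. As $s\downarrow-\lambda_1$, $\min E_s\to\infty$, because $\Delta(-\lambda_1)=0$ and $\phi_{-\lambda_1}$ is a positive multiple of $p_1$. So $F(E_s)=1$ has a solution, and by (ii) every solution equals $\omega(F)$.

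(iv) For zero history, $c_{in}=v+\ell*c_{in}$ with $\ell(\tau)=\int_Qg(\zeta,\tau-\sigma)\,\mathrm dm\geq0$. The transform of $\ell$ is $F(E_s)$, and $\|\ell\|_1=F(E_0)<1$ by (ii). The Neumann series gives $\|c_{in}\|_1=\|v\|_1/(1-F(E_0))$, and \eqref{eq:mass} gives \eqref{eq:Jlin}. This is the value at $s=0$ of the transfer function $G_s(1)/(1-F(E_s))$.
\end{proof}

By (iii), the law $c_{in}(\tau)=\kappa_\alpha c(0,\tau)$ has growth bound $-\alpha$. Its generator on $\mathrm L^2(0,1)$ is of Sturm--Liouville type and has the positive eigenfunction $G_{-\alpha}$, so $-\alpha$ is also its largest eigenvalue. Hence $\kappa_\alpha$ is the optimal gain of \cite[Theorem 1]{PW}. Likewise, $\kappa_0$ is the stability threshold of that paper.

For $\xi\in[0,1]$, introduce the one-sensor law
\begin{equation}\label{eq:Fxi}
F_\xi(c^\tau):=\frac{\rho_\alpha}{\phi_{-\alpha}(\xi)}\,c(\xi,\tau-h).
\end{equation}
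Since $F_\xi(E_{-\alpha})=1$, it is feasible, with $\omega(F_\xi)=-\alpha$. In particular, $F_1(c^\tau)=\rho_\alpha\,y(\tau-h)$ uses only the measured output.

\begin{theorem}\label{th:main}
Let $h\geq0$ and $0<\alpha<\lambda_1$.
\begin{itemize}
\item[(a)] The smallest gain of a feasible law in $\mathcal F_h$ is
\[
\min\|F\|=e^{-\alpha h}\min\{\kappa_\alpha,\Delta(-\alpha)\}.
\]
It is attained by $F_0$ if $\alpha\leq r$ and by $F_1$ if $\alpha\geq r$. Moreover, $\Delta(-\alpha)<\kappa_\alpha$ if, and only if, $\alpha>r$.
\item[(b)] The smallest loss of a feasible law in $\mathcal F_h$ is
\begin{equation}\label{eq:Jstar}
\min J(F)=\frac1{\Delta(0)-e^{-\alpha h}\Delta(-\alpha)}.
\end{equation}
It is attained by $F_1$.
\item[(c)] Let $F\in\mathcal F_h$ be feasible and time-invariant, and let the feed $v\geq0$ be nondecreasing. Let $c$ and $\bar c$ be the responses under $F$ and $F_1$, from zero history. Then $\bar c(\zeta,\tau)\leq c(\zeta,\tau)$ for all $\zeta\in[0,1]$ and $\tau\geq0$.
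\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:loop}(ii), every feasible law satisfies
\begin{equation}\label{eq:nec}
\sup_\tau F(\tau,E_{-\alpha})\geq1.
\end{equation}

(a) From \eqref{eq:nec}, $\|F\|\geq1/\max E_{-\alpha}=\rho_\alpha/\max\phi_{-\alpha}$. Equality holds for $F_\xi$ when $\xi$ maximizes $\phi_{-\alpha}$. By Lemma~\ref{lem:kernel}(ii), $\phi_{-\alpha}$ is strictly decreasing if $\alpha<r$, constant if $\alpha=r$, and strictly increasing if $\alpha>r$. Since $\phi_{-\alpha}(1)=1$, all claims follow.

(b) By \eqref{eq:Jlin}, $J(F_1)=1/(\Delta(0)-\rho_\alpha)$. Let $F\in\mathcal F_h$ have a strictly smaller loss. We show that $\omega(F)<-\alpha$, so that $F$ is not feasible.

Choose $\beta\in(\alpha,\lambda_1)$ with $J(F)<1/(\Delta(0)-\rho_\beta)$. Let $\theta$ be given by Lemma~\ref{lem:kernel}(iv), and put $N:=\Delta(0)J(F)$. By \eqref{eq:mass}, every response from zero history to a bounded feed with compact support satisfies
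\begin{equation}\label{eq:N}
\|c_{in}\|_1\leq N\|v\|_1 .
\end{equation}
Since $c_{in}\geq v$, we have $N\geq1$. The choice of $\beta$ gives $N-1<\rho_\beta/(\Delta(0)-\rho_\beta)=1/|\theta|$, that is,
\[
q:=(N-1)|\theta|\in[0,1).
\]

\emph{Step 1: a free trajectory yields a subsolution of a forced loop.} Let $c=z+g*u$ be a closed-loop trajectory without feed, with $\|c^0\|_\infty\leq1$. Thus $u(\tau)=F(\tau,c^\tau)$. Put
\[
w(\tau):=e^{\beta\tau}u(\tau),\qquad U:=w+\theta*w .
\]
For $(\zeta,\sigma)\in Q$, inequality \eqref{eq:key} gives
\begin{align}
&e^{\beta\tau}(g*u)(\zeta,\tau-\sigma)\notag\\
&\qquad=\int_0^\infty e^{\beta(t+\sigma)}g(\zeta,t)\,w(\tau-\sigma-t)\,\mathrm dt\label{eq:tilt}\\
&\qquad\leq(g*U)(\zeta,\tau-\sigma).\notag
\end{align}
By \eqref{eq:bounds}, we also have
\[
\Lambda e^{\beta\tau}\|z^\tau\|_\infty\leq\varepsilon(\tau):=\Lambda M_0e^{\lambda_1h}e^{-(\lambda_1-\beta)\tau}.
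\]
Homogeneity, monotonicity and the Lipschitz bound now yield
\[
w(\tau)=F(\tau,e^{\beta\tau}c^\tau)\leq F\big(\tau,(g*U)^\tau\big)+\varepsilon(\tau).
\]
Fix $b>0$. Define a feed by $v:=\theta*w+\varepsilon$ on $[0,b]$ and $v:=0$ afterwards. Adding $\theta*w$ to the last inequality gives
\[
U(\tau)\leq F\big(\tau,(g*U)^\tau\big)+v(\tau),\quad 0\leq\tau\leq b .
\]
So $U$ is a subsolution for the loop with zero history and feed $v$.

\emph{Step 2: an integral bound.} By Lemma~\ref{lem:loop}(i) and \eqref{eq:N},
\[
\int_0^b(w+\theta*w)\leq N\int_0^b(\theta*w+\varepsilon).
\]
Since $\int_0^b\theta*w\leq|\theta|\int_0^bw$, it follows that $\int_0^bw\leq q\int_0^bw+N\|\varepsilon\|_1$. Letting $b\to\infty$ after rearranging,
\[
\|w\|_1\leq N\|\varepsilon\|_1/(1-q).
\]

\emph{Step 3: a uniform bound.} The function
\[
k(t):=\Lambda M_0e^{\beta h}(1+t^{-1/2})e^{-(\lambda_1-\beta)t}
\]
is decreasing and integrable on $(0,\infty)$. By \eqref{eq:bounds} and \eqref{eq:tilt},
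\begin{equation}\label{eq:sup}
w(\tau)\leq\Lambda e^{\beta\tau}\|c^\tau\|_\infty\leq\varepsilon(0)+\sup_{t\leq\tau}(k*w)(t).
\end{equation}
Choose $\eta>0$ with $\int_0^\eta k\leq1/2$. Splitting the convolution at $\eta$ gives, for every $b>0$,
\[
\sup_{[0,b]}w\leq\varepsilon(0)+\tfrac12\sup_{[0,b]}w+k(\eta)\|w\|_1 .
\]
Hence $w$ is bounded, and by \eqref{eq:sup} so is $e^{\beta\tau}\|c^\tau\|_\infty$. The bound does not depend on the initial history, and it depends on $F$ only through $\Lambda$, $N$ and $\beta$. The shifted laws have the same Lipschitz constant. They also satisfy \eqref{eq:N}, since the reactor stays empty until the feed starts. The bound is therefore uniform in the initial time, and $\omega(F)\leq-\beta<-\alpha$.

(c) Let $\bar u$ be the input under $F_1$. Its Picard iterates starting from $v$ are nonnegative and nondecreasing. So $\bar u$ and $\bar c=g*\bar u$ are nondecreasing in time. Write $\bar y=\bar c(1,\cdot)$. Lemma~\ref{lem:kernel}(ii) gives $\phi_{-\alpha}\leq\phi_0$, and Lemma~\ref{lem:kernel}(iii) then gives
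\[
\phi_{-\alpha}(\zeta)\bar y\leq\phi_0(\zeta)\bar y=\pi_\zeta*\bar c(\zeta,\cdot)\leq\bar c(\zeta,\cdot).
\]
Consequently, for $(\zeta,\sigma)\in Q$,
\begin{align*}
F_1(\bar c^{\,\tau})E_{-\alpha}(\zeta,\sigma)&=e^{-\alpha(h-\sigma)}\phi_{-\alpha}(\zeta)\,\bar y(\tau-h)\\
&\leq\bar c(\zeta,\tau-h)\leq\bar c^{\,\tau}(\zeta,\sigma).
\end{align*}
Applying $F$ and using \eqref{eq:nec}, we get $F_1(\bar c^{\,\tau})\leq F(\bar c^{\,\tau})$. Thus $\bar u$ is a subsolution for $F$. Lemma~\ref{lem:loop}(i) and $g\geq0$ complete the proof.
\end{proof}

For $\alpha\geq r$, the law $F_1$ minimizes both criteria. For $\alpha<r$, the next result shows that the optimal compromises among LTI laws are obtained by moving one sensor from the inlet to the outlet.

\begin{proposition}\label{pr:lti}
Let $h\geq0$ and $0<\alpha<\lambda_1$, and consider only LTI laws in $\mathcal F_h$.
\begin{itemize}
\item[(i)] $F_1$ is the unique feasible law of smallest loss. Among the laws with $\omega(F)=-\alpha$, the law $\kappa_\alpha c(0,\tau)$ is the unique one of largest loss.
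\item[(ii)] Let $\alpha<r$ and $\xi\in[0,1]$. Then $F_\xi$ is the unique law of smallest loss among the feasible laws with $\|F\|\leq\|F_\xi\|$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $F(x)=\int_Qx\,\mathrm dm$ be feasible. By \eqref{eq:Jlin}, $J(F)$ is a strictly increasing function of $I:=\int_Q\phi_0\,\mathrm dm$. Condition \eqref{eq:nec} reads
\begin{equation}\label{eq:moment}
\int_Qe^{\alpha\sigma}\phi_{-\alpha}(\zeta)\,\mathrm dm\geq\Delta(-\alpha),
\end{equation}
with equality if, and only if, $\omega(F)=-\alpha$.

(i) The ratio of the two integrands is $e^{-\alpha\sigma}\phi_0(\zeta)/\phi_{-\alpha}(\zeta)$. By Lemma~\ref{lem:kernel}(ii), it is minimal on $Q$ only at $(1,h)$ and maximal only at $(0,0)$. Both claims follow.

(ii) Since $\phi_{-\alpha}$ is strictly decreasing, we can write $\phi_0=\Psi(\phi_{-\alpha})$, where $\Psi$ is defined on $[1,\phi_{-\alpha}(0)]$. By Lemma~\ref{lem:kernel}(ii), $\Psi(t)/t$ is strictly increasing. By \eqref{eq:deriv}, for $\zeta<1$,
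\[
\Psi'(\phi_{-\alpha}(\zeta))=\frac r{r-\alpha}\cdot\frac{\int_\zeta^1e^{-Pe\,\eta}\phi_0(\eta)\,\mathrm d\eta}{\int_\zeta^1e^{-Pe\,\eta}\phi_{-\alpha}(\eta)\,\mathrm d\eta}.
\]
The last quotient is a weighted mean over $[\zeta,1]$ of the strictly decreasing function $\phi_0/\phi_{-\alpha}$, so it decreases strictly with $\zeta$. Hence $\Psi$ is strictly convex.

Note that $\|F\|=|m|>0$, and put $\bar t:=|m|^{-1}\int_Q\phi_{-\alpha}\,\mathrm dm$. By \eqref{eq:moment}, $|m|\bar t\geq\rho_\alpha$. Together with $|m|\leq\|F_\xi\|$, this gives $\bar t\geq\phi_{-\alpha}(\xi)$. Jensen's inequality yields
\[
I\geq|m|\,\bar t\cdot\frac{\Psi(\bar t)}{\bar t}\geq\rho_\alpha\frac{\phi_0(\xi)}{\phi_{-\alpha}(\xi)},
\]
which is the value of $I$ for $F_\xi$. Equality forces $\zeta=\xi$ $m$-a.e. and $|m|\bar t=\rho_\alpha$. Then \eqref{eq:moment} forces $\sigma=h$ $m$-a.e., so $F=F_\xi$.
\end{proof}

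\begin{remark}\label{rem:ratio}
(i) Take $h=0$, fix $r,\alpha>0$, and let $Pe\to\infty$. For fixed $s$, $\mu-Pe/2\to s+r$. So $\Delta(s)$ and $\phi_s(0)$ both tend to $e^{s+r}$, and
\begin{align*}
Pe\big(\Delta(s)-\phi_s(0)\big)&=Pe(s+r)e^{-Pe/2}\frac{\sinh\mu}\mu\\
&\to(s+r)e^{s+r}.
\end{align*}
Hence $Pe(\kappa_0-\kappa_\alpha)\to\alpha$. By \eqref{eq:Jlin}, the optimal law of \cite{PW} has loss $J_{\rm in}=1/(\phi_0(0)(\kappa_0-\kappa_\alpha))$. Therefore
\[
J(F_1)\to\frac{e^{-r}}{1-e^{-\alpha}},\qquad\frac{J_{\rm in}}{J(F_1)}\sim\frac{1-e^{-\alpha}}\alpha\,Pe .
\]

(ii) As $h\to\infty$, the two minima in Theorem~\ref{th:main} tend to the open-loop values $0$ and $1/\Delta(0)$. Without a bound on the memory, the slow decay could thus be produced by the controller's delay at arbitrarily small cost.
\end{remark}

\section{OBSERVER-BASED FEEDBACK}\label{s:obs}
Let $V=\mathrm H^1(0,1)$, let $\langle\cdot,\cdot\rangle$ be the unweighted $\mathrm L^2$ inner product, and put
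\[
\mathfrak a(f,\varphi):=\int_0^1\Big(\frac{f'\varphi'}{Pe}+f'\varphi+rf\varphi\Big)\mathrm d\zeta+f(0)\varphi(0).
\]
The weak form of \eqref{eq:pde}--\eqref{eq:bc} is $\langle\dot c,\varphi\rangle+\mathfrak a(c,\varphi)=c_{in}\varphi(0)$ for all $\varphi\in V$. Let the feedback gain $K$ and the observer gain $L$ be arbitrary bounded real linear functionals on $V$. With a Luenberger estimate $\tilde c$ and $c_{in}=K(\tilde c)$, the closed loop is
\begin{equation}\label{eq:obs}
\begin{aligned}
\langle\dot c,\varphi\rangle+\mathfrak a(c,\varphi)&=K(\tilde c)\varphi(0),\\
\langle\dot{\tilde c},\psi\rangle+\mathfrak a(\tilde c,\psi)&=K(\tilde c)\psi(0)+(\tilde c(1)-c(1))L(\psi),
\end{aligned}
\end{equation}
for all $\varphi,\psi\in V$. The loop of \cite{PW} corresponds to $K=\kappa\delta_0$ and $L=\gamma\delta_1$. Part (c) below is the statement conjectured in Section V of that paper. The assumption $\kappa\neq\gamma$ made there is not needed.

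\begin{theorem}\label{th:obs}
System \eqref{eq:obs} defines an analytic semigroup on $\mathrm L^2(0,1)\times\mathrm L^2(0,1)$.
\begin{itemize}
\item[(a)] The semigroup is positive if, and only if, $K$ is a finite positive measure on $[0,1]$ and
\begin{equation}\label{eq:L}
L=\gamma_0\delta_0+\gamma\delta_1,\quad -K(\{1\})\leq\gamma_0\leq0,\quad\gamma\leq0 .
\end{equation}
\item[(b)] If it is positive, its growth bound equals the growth bound $\omega(K)$ of the state feedback $K\in\mathcal F_0$.
\item[(c)] For $K=\kappa\delta_0$ and $L=\gamma\delta_1$, it is positive if, and only if, $\kappa\geq0$ and $\gamma\leq0$. It is positive and exponentially stable if, and only if, $0\leq\kappa<\kappa_0$ and $\gamma\leq0$.
\end{itemize}
\end{theorem}

\begin{proof}
For $X=(c,\tilde c)$ and $Y=(\varphi,\psi)$ in $V^2$, the form of \eqref{eq:obs} is $\mathfrak b(X,Y)=\mathfrak a(c,\varphi)+\mathfrak a(\tilde c,\psi)-B(X,Y)$, where
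\[
B(X,Y)=K(\tilde c)(\varphi(0)+\psi(0))+(\tilde c(1)-c(1))L(\psi).
\]
The form $\mathfrak a$ is coercive on $V$, since $\int_0^1f'f+f(0)^2=(f(0)^2+f(1)^2)/2$. Each term of $B$ contains a point evaluation, and $\|f\|_\infty\leq\epsilon\|f\|_V+C_\epsilon\|f\|_2$ for every $\epsilon>0$. So the sesquilinear extension of $\mathfrak b$ is bounded, and it becomes coercive after adding a multiple of the $\mathrm L^2$ inner product. It therefore defines a real analytic semigroup \cite[Theorem 1.52]{Ouhabaz}. The generator has compact resolvent, because $V$ embeds compactly in $\mathrm L^2(0,1)$.

(a) The space $V^2$ is stable under taking positive parts. In this situation, the Beurling--Deny criterion \cite[Theorem 2.6]{Ouhabaz} states that the semigroup is positive if, and only if, $\mathfrak b(X^+,X^-)\leq0$ for all real $X\in V^2$. Since $\mathfrak a(f^+,f^-)=0$, this means that
\begin{equation}\label{eq:BD}
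B(X,Y)\geq0\ \text{ if }X,Y\geq0\text{ and }c\varphi=\tilde c\psi=0 .
\end{equation}

Assume \eqref{eq:BD}. The choice $c=\psi=0$, $\varphi=1$ shows that $K$ is positive. The choice $\tilde c=\varphi=0$, $c=1$ shows that $-L$ is positive. Both are finite measures by Remark~\ref{rem:class}(ii). Next, let $\psi\geq0$ vanish near $1$, and take $c=\varphi=0$ and $\tilde c(\zeta)=(1-n(1-\zeta))^+$. Letting $n\to\infty$ in \eqref{eq:BD} gives
\[
K(\{1\})\psi(0)+L(\psi)\geq0 .
\]
Thus $0\leq-L\leq K(\{1\})\delta_0$ as measures on $[0,1)$, which is \eqref{eq:L}.

Conversely, let $K\geq0$ and let \eqref{eq:L} hold. For $X,Y$ as in \eqref{eq:BD}, we have $\tilde c(1)\psi(1)=0$, so
\begin{align*}
B(X,Y)={}&K(\tilde c)\varphi(0)+\big(K(\tilde c)+\gamma_0\tilde c(1)\big)\psi(0)\\
&+c(1)\big(-L(\psi)\big).
\end{align*}
Each of the three terms is nonnegative.

(b) The growth bound of an analytic semigroup equals the spectral bound $s$ of its generator. For a positive semigroup, $s$ belongs to the spectrum whenever it is finite \cite[Corollary IV.3.12 and Theorem VI.1.10]{EN}.

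The number $\omega(K)\geq-\lambda_1$ is an eigenvalue. Indeed, an eigenvector is $(p_1,p_1)$ if $K=0$, and $(G_{\omega(K)},G_{\omega(K)})$ otherwise, by Lemma~\ref{lem:loop}(iii). Hence $s\geq\omega(K)$, and $s$ is an eigenvalue with a real eigenvector $(c,\tilde c)$.

Suppose that $s>\omega(K)$. Put $\mathfrak a_s=\mathfrak a+s\langle\cdot,\cdot\rangle$ and $d=\tilde c-c$. For all $\psi\in V$,
\[
\mathfrak a_s(d,\psi)=d(1)L(\psi),\qquad\mathfrak a_s(G_s,\psi)=\psi(0).
\]
As in \cite{PW}, we use the reflection $(Sf)(\zeta)=f(1-\zeta)$. Integration by parts gives $\mathfrak a_s(f,\psi)=\mathfrak a_s(S\psi,Sf)$. Therefore
\[
d(1)L(SG_s)=\mathfrak a_s(d,SG_s)=\mathfrak a_s(G_s,Sd)=d(1).
\]
Since $L(SG_s)\leq0$, we get $d(1)=0$. As $s>-\lambda_1$ is not an eigenvalue of $A_0$, it follows that $d=0$, and then that $c=K(c)G_s$. Since $c\neq0$, this gives $K(G_s)=1$. So $s=\omega(K)$ by Lemma~\ref{lem:loop}(iii), a contradiction.

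(c) The first claim is a special case of (a). For $\kappa\geq0$, Lemma~\ref{lem:loop}(ii) shows that $\omega(\kappa\delta_0)<0$ if, and only if, $\kappa G_0(0)<1$, that is, $\kappa<\kappa_0$. The second claim then follows from (b).
\end{proof}

\begin{remark}
(i) Theorem~\ref{th:obs} also solves the optimization problems for positive observer-based loops. By (b), such a loop has its growth bound in $[-\alpha,0)$ exactly when $K$ is feasible. If the feed enters both the plant and the observer, and both start from zero, then $\tilde c=c$ and the loss is $J(K)$. The smallest values of $\|K\|$ and of the loss are thus those of Theorem~\ref{th:main} with $h=0$. In particular, no such loop has a smaller loss than the static output feedback $\Delta(-\alpha)y$.

(ii) The lower bound on $\gamma_0$ in \eqref{eq:L} couples the two gains. A similar coupling appears for finite-dimensional interval observers in \cite[Lemma 1]{ORT}.
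\end{remark}

\section{NUMERICAL ILLUSTRATION}\label{s:num}
Table~\ref{tab} evaluates \eqref{eq:explicit}, \eqref{eq:Jlin} and \eqref{eq:Jstar} for $r=1$ and $h=0$. In the first row, $\alpha>r$, and outlet feedback lowers both criteria. In the other rows, $\alpha=r$, so the two laws have the same gain and the same growth bound. Only the position of the sensor differs, yet the loss is divided by about $2$, $7$ and $64$. For $Pe=100$, the asymptotic formula of Remark~\ref{rem:ratio} gives about $63$.

\begin{table}[h]
\centering
\caption{Inlet and outlet feedback for $r=1$ and $h=0$}\label{tab}
\begin{tabular}{cc|cc|cc}
\hline
 & & \multicolumn{2}{c|}{Optimal law of \cite{PW}} & \multicolumn{2}{c}{Outlet law $F_1$}\\
$Pe$ & $\alpha$ & gain & loss & gain & loss\\
\hline
2 & 1.5 & 0.750 & 1.01 & 0.552 & 0.594\\
2 & 1 & 1 & 1.72 & 1 & 0.810\\
10 & 1 & 1 & 4.73 & 1 & 0.659\\
100 & 1 & 1 & 37.9 & 1 & 0.591\\
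\hline
\end{tabular}
\end{table}

\section{CONCLUDING REMARKS}\label{s:end}
The smallest gain and the smallest loss compatible with the constraint \eqref{eq:feas} have been determined over the whole class $\mathcal F_h$. Within this class, neither knowledge of the full profile, nor nonlinearity, nor time variation gives a smaller loss than a proportional feedback of the outlet measurement delayed by $h$. The positive Luenberger observer-based loops have also been characterized, and their growth bound has been computed.

Three questions are not settled here. The pointwise comparison of responses is proved only for time-invariant laws. The trade-off between gain and loss for $\alpha<r$ is determined only for LTI laws. Finally, the proofs use linear kinetics and homogeneous laws, so higher-order reactions and saturated actuators require further arguments.

\end{document}
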